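# Sharp Convergence Exponents of Unconstrained Accelerated Decentralized Dual Averaging over Fixed and Stochastic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—The accelerated decentralized dual averaging (ADDA) method of Liu, Shi, Li and Du minimizes a sum of $L$-smooth convex functions over a compact set at rate $O(1/t)$, with a stepsize $a$ chosen independently of the graph. This paper determines what remains of that guarantee when the constraint is removed and links may fail. We consider the Euclidean prox-function, weights $a(t+1)^{p-1}$ with $1\le p\le2$ and $a\le 1/(6L)$, and symmetric i.i.d. mixing matrices with positive semidefinite mean. For the original weights ($p=2$) and a fixed network with spectral gap $\gamma$, the worst-case error of the local iterates is $\Theta(t^{-\alpha})$, where $\alpha=2\gamma^2/(\gamma^2+2aL)$. Every $p<2$ gives $O(t^{-p})$ on the same network. Under Bernoulli link failures the threshold drops to $3/2$. For $p<3/2$ the expected error is $O(t^{-p})$. For $p>3/2$ it diverges on every strongly convex instance with unequal initial local gradients, however small the stepsize and the failure probabilities are. An example with almost sure exponential divergence is also given.

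**Index Terms**—Decentralized optimization, acceleration, dual averaging, stochastic network, lower bound.

## I. INTRODUCTION

In decentralized optimization, agents minimize the sum of their private objectives by exchanging information with their neighbors. Since an agent rarely knows the spectrum of the network, methods whose parameters do not depend on it are attractive.

For smooth convex problems, gradient tracking [2], [3] converges at rate $O(1/t)$. Qu and Li [4] accelerated it to $O(1/t^{1.4-\epsilon})$. Li and Lin [5] obtained $O(1/t^2)$, also on time-varying graphs, with a stepsize proportional to the fourth power of the spectral gap. Worst cases of the method in [4] were explored numerically in [6]. Network-independent stepsizes are available in [7], [8] with non-accelerated rates, and the recent method [9] attains $o(1/t^2)$ for squared optimality residuals. On stochastic networks, the single-loop Nesterov-type method in [10] has rate $O(\log t/t)$ under bounded gradients, and the dual averaging method in [11] has rate $O(1/t)$ with a network-dependent stepsize.

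Building on decentralized dual averaging [12], Liu, Shi, Li and Du [1] proposed ADDA, which combines acceleration with a graph-independent stepsize. Their analysis needs a compact constraint set and a fixed network. The preprint version of [1] closes by proposing two extensions, to unconstrained problems and to stochastic communication. This leads to the following question: *How much acceleration can ADDA retain in these settings?* We answer it for unconstrained problems and weights $a(t+1)^{p-1}$, apart from the borderline $p=3/2$ on stochastic networks. For the Euclidean prox-function, symmetric i.i.d. mixing with positive semidefinite mean, and $a\le1/(6L)$, the results are as follows.

- For the original weights on a fixed network, the worst-case exponent is exactly $2\gamma^2/(\gamma^2+2aL)$ (Theorem 1). The graph thus reappears in the exponent. The rate $O(1/t)$ survives if and only if $2aL\le\gamma^2$, and no stepsize gives $O(1/t^2)$.
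- Slower weights give $O(t^{-p})$ for every $p<2$ on fixed networks, with a constant polynomial in $1/\gamma$, and for every $p<3/2$ on stochastic networks (Theorem 2). We know of no earlier objective-error guarantee of these orders with one communication round per gradient and parameters independent of the network.
- For $p>3/2$, Bernoulli link failures on any connected graph make the expected error diverge on *every* strongly convex instance with unequal initial local gradients (Theorem 3). For the original weights the divergence is exponential, and on a suitable stochastic network it holds almost surely (Proposition 1).

**Notation:** $|\cdot|$ is the Euclidean norm, and $\|X\|=(\mathbb E|X|^2)^{1/2}$. Local vectors are stacked in $\mathbb R^{nm}$, and $n\times n$ matrices act blockwise. For a stacked $x$, the vector $\bar x$ has all blocks equal to the mean block of $x$, and $\tilde x=x-\bar x$. We write $\Delta x_t=x_t-x_{t-1}$, and $W^\dagger$ for the pseudoinverse of $W$. The positive constants $c,C$ do not depend on $t$ and may change between lines.

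## II. PROBLEM STATEMENT AND PRELIMINARIES

### A. Problem Statement

A group of $n\ge2$ agents seeks to solve
$$\min_{x\in\mathbb R^m} f(x)=\sum_{i=1}^n f_i(x).$$

**Assumption 1.** Each $f_i$ is convex with $L$-Lipschitz gradient on $\mathbb R^m$, and $f$ has a minimizer $x^*$.

**Assumption 2.** The mixing matrices $P_1,P_2,\dots$ are i.i.d., symmetric and doubly stochastic. For some $\beta\in(0,1)$, $\|P_t\tilde x\|\le\beta|\tilde x|$ for all deterministic $x$.

Let $P=\mathbb EP_t$, $W=I-P$ and $\Xi_t=P_t-P$. The spectral gap $\gamma\ge1-\beta$ is the smallest nonzero eigenvalue of $W$. We write $\mathcal F_t$ for the $\sigma$-field generated by $P_1,\dots,P_t$, and $\mathbb E_t$ for the expectation given $\mathcal F_t$.

**Definition 1.** The network is *fixed* if $P_t\equiv P$. It is *fluctuating* if, for some $\nu>0$, $\|\Xi_tx\|^2\ge\nu|\tilde x|^2$ for all deterministic $x$.

The main example is the *Bernoulli model*. Take a symmetric doubly stochastic matrix $[p_{ij}]$ with positive diagonal and a connected graph. Each link is active with probability $\pi_{ij}\in(0,1)$, independently over links and time, and the weight of a failed link moves to the diagonal. Assumption 2 holds because all links are active with positive probability. The network is fluctuating because
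$$\|\Xi_tx\|^2=2\sum_{i<j}\pi_{ij}(1-\pi_{ij})p_{ij}^2|x_i-x_j|^2 .$$

### B. Preliminaries

In all proofs we translate and rescale so that $x^*=0$ and $L=1$. This replaces $a$ by $aL$. Define
$$G(x)=\sum_{i=1}^n\big(f_i(x_i)-f_i(0)-\langle\nabla f_i(0),x_i\rangle\big).$$
This function is convex and 1-smooth, with minimum $G(0)=0$. The standard inequalities for such functions [13, Thm. 2.1.5] give
$$\tfrac12|\nabla G(x)|^2\le\min\{G(x),\ \langle\nabla G(x),x\rangle-G(x)\},\qquad G(x+y)\le2G(x)+|y|^2. \tag{1}$$

## III. THE ALGORITHM

### A. ADDA with Polynomial Weights

For $a>0$ and $p\in[1,2]$, let
$$a_t=a(t+1)^{p-1},\quad A_t=\sum_{k=1}^ta_k,\quad \theta_t=\frac{a_t}{A_t},\quad \eta_t=\frac{a_t^2}{A_t},\quad\kappa_t=\frac{a_{t-1}}{a_t}.$$
Such intermediate weights are familiar from methods with inexact oracles [14]. Since $a_t\ge a_k\ge a_t(k+1)/(t+1)$ for $k\le t$, we have
$$\tfrac1t\le\theta_t\le\tfrac2{t+1},\qquad\eta_t\le2a,\qquad \eta_t=\Theta(t^{p-2}),\qquad 0\le\kappa_t^{-1}-1\le\tfrac1t .$$

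With the prox-function $\frac12|x-x_0|^2$ and no constraint, ADDA reads as follows.

**Algorithm 1.** Set $v_{i,0}=w_{i,0}=x_0$ and $q_0=\nabla_0=0$. For $t\ge1$, with $\nabla_t=(\nabla f_i(u_{i,t}))_{i=1}^n$, compute
$$\begin{aligned}
u_t&=(1-\theta_t)P_tv_{t-1}+\theta_tw_{t-1},\\
q_t&=P_tq_{t-1}+\nabla_t-\nabla_{t-1},\\
w_t&=w_{t-1}-a_tq_t,\\
v_t&=(1-\theta_t)P_tv_{t-1}+\theta_tw_t=u_t-\eta_tq_t .
\end{aligned}\tag{2}$$

The method in [1] has $p=2$. We follow the notation and initialization of its journal version. The preprint writes $x^{[1]},s,\hat x,x^{[2]}$ for $u,q,w,v$. It also mixes the initial gradients once, which amounts to adding linear terms with zero sum to the $f_i$.

The errors of the local iterates and of their mean are
$$\mathcal E_t=\frac1n\sum_{i=1}^nf(v_{i,t})-f(x^*),\qquad \bar{\mathcal E}_t=f\Big(\frac1n\sum_{i=1}^nv_{i,t}\Big)-f(x^*).$$
Convexity and smoothness give
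$$G(\bar v_t)=\bar{\mathcal E}_t\le\mathcal E_t\le G(\bar v_t)+\tfrac12|\tilde v_t|^2. \tag{3}$$

**Assumption 3.** $P\succeq0$ and $0<a\le1/(6L)$.

The stepsize condition is that of the journal version of [1]. The first condition can be enforced locally by using $(I+P_t)/2$.

### B. Comparison with Existing Algorithms

On a compact set of diameter $D$, [1, Thm. 2] gives $\bar{\mathcal E}_t=O(1/t)$ with a constant proportional to $D^2$. The methods in [4], [5] differ from (2) mainly in that they also mix $w_t$, so that three vectors are exchanged instead of two.

In ADDA nothing contracts the disagreement $\tilde w_t$ directly, and [1] bounds it through the diameter. The analysis below isolates a corrected version $M_t$ of $\tilde w_t$. The growth of the weights makes $M_t$ drift slowly, and link failures add multiplicative noise to it. These two effects produce the thresholds $p=2$ and $p=3/2$, respectively.

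## IV. CONVERGENCE ANALYSIS

### A. Preliminaries and Supporting Lemmas

Let $g_t=\nabla_t-(\nabla f_i(0))_{i=1}^n$. Then $g_t=\nabla G(u_t)$ for $t\ge1$, and $\bar q_t=\bar g_t$ for $t\ge0$. In the spirit of the primal–dual view of gradient tracking [3], define
$$y_t=W^\dagger(g_t-Pq_t),\qquad Y_t=a_ty_t,\qquad M_t=\tilde w_t+Y_t .$$

**Lemma 1.** Under Assumptions 1 and 2, for $t\ge1$,
$$g_t=q_t+Wy_{t-1}-\Xi_tq_{t-1},\qquad\Delta y_t=\tilde q_t-W^\dagger\Xi_tq_{t-1}, \tag{4}$$
$$M_t=M_{t-1}+(\kappa_t^{-1}-1)Y_{t-1}-a_tW^\dagger\Xi_tq_{t-1}, \tag{5}$$
$$\|M_t\|^2=\|M_{t-1}+(\kappa_t^{-1}-1)Y_{t-1}\|^2+a_t^2\|W^\dagger\Xi_t\tilde q_{t-1}\|^2. \tag{6}$$

*Proof.* Since $\bar q_t=\bar g_t$, we have $Wy_t=g_t-Pq_t$. By (2), $g_t-q_t=g_{t-1}-P_tq_{t-1}$. These two relations give (4), and (5) follows. The last term of (5) has zero mean given $\mathcal F_{t-1}$, which gives (6). $\square$

Next, let $z_0=0$ and $z_t=Pz_{t-1}+a_tw_t$, and put $s_t=z_t/a_t$. For $t\ge1$ define
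$$v_t^\circ=\frac{z_t}{A_t},\qquad u_t^\circ=v_t^\circ+\eta_tq_t=\frac{Pz_{t-1}+a_tw_{t-1}}{A_t},\qquad s_t^\pm=s_t\pm\kappa_ts_{t-1}.$$
We always have $\bar v_t^\circ=\bar v_t$. On a fixed network, $v_t^\circ=v_t$ and $u_t^\circ=u_t$. Set $s_0^-=w_0$, $s_0^+=0$, $N=(I+P)/2$, and
$$d_t=Ns_t^-,\qquad e_t=\tfrac12Ws_t^+,\qquad\iota_t=\frac{1-\kappa_t}{1+\kappa_t}.$$
Direct substitution shows that
$$w_t=d_t+e_t=Ws_t+Ps_t^- . \tag{7}$$

The main tool is the indefinite storage function
$$S_t=-\langle Wy_t,z_t\rangle-\tfrac12|w_t|^2+|d_t|^2+\tfrac{\iota_t}2\langle s_t^+,NWs_t^+\rangle,\qquad S_0=\tfrac12|w_0|^2 .$$
Storage functions were applied to centralized acceleration in [15]. This one satisfies a dissipation inequality that does not involve $\gamma$, and it yields both upper and lower bounds.

**Lemma 2.** Let Assumptions 1–3 hold. Put $\varphi_1=0$ and $\varphi_t=(|\Delta d_t|^2+|\Delta e_t|^2)^{1/2}$ for $t\ge2$. For $t\ge1$,
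$$\Delta S_t+\langle g_t,\Delta z_t\rangle\le\langle\Xi_tq_{t-1},z_{t-1}\rangle-\tfrac16|\Delta w_t|^2-\tfrac1{15}\varphi_t^2 . \tag{8}$$
For $t\ge0$,
$$\begin{aligned}S_t+|M_t|^2&\ge\tfrac12\big(|\bar w_t|^2+|M_t|^2+|Y_t|^2\big)-|Y_t||\tilde d_t|+|\tilde d_t|^2\\&\ge\tfrac12|\bar w_t|^2+\tfrac12|M_t|^2+\tfrac18|Y_t|^2+\tfrac14|\tilde d_t|^2 .\end{aligned}\tag{9}$$
In particular, $|w_t|^2+|s_t^-|^2+\gamma^2|\tilde s_t|^2\le C(S_t+|M_t|^2)$ with an absolute constant $C$.

*Proof.* See Appendix A. $\square$

The next lemma is the usual descent step of accelerated methods (see, e.g., [16]).

**Lemma 3.** Let Assumptions 1–3 hold, let $\Gamma$ be convex and 1-smooth, and let $\hat g=\nabla\Gamma(u_t^\circ)$. Then
$$A_t\Gamma(v_t^\circ)-A_{t-1}\Gamma(v_{t-1}^\circ)\le\langle\hat g,\Delta z_t\rangle-a_t\big(\langle\hat g,u_t^\circ\rangle-\Gamma(u_t^\circ)\big)+\tfrac16|\Delta w_t|^2,$$
where a term multiplied by $A_0=0$ is read as zero.

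*Proof.* Expand around $u_t^\circ$. Bound $\Gamma(v_t^\circ)$ from above by smoothness and $\Gamma(v_{t-1}^\circ)$ from below by convexity. The quadratic remainder is $\frac12A_t\eta_t^2|q_t|^2=\frac12\eta_t|\Delta w_t|^2$, and $\eta_t\le\frac13$. $\square$

### B. The Exact Exponent on Fixed Networks

On a fixed network, define
$$\Lambda_t=-A_tG(v_t)-S_t,\qquad V_t=|M_t|^2-\Lambda_t .$$
Lemmas 2 and 3 give
$$\Delta\Lambda_t\ge a_tB_t+\tfrac1{15}\varphi_t^2,\qquad B_t=\langle g_t,u_t\rangle-G(u_t)\ge\tfrac12|g_t|^2. \tag{10}$$
Hence $\Delta V_t\le\Delta|M_t|^2$. By (5) and (9), for every $p\in[1,2]$,
$$V_t\le(1+16/t)V_{t-1}. \tag{11}$$

Let $R^2=n|x_0-x^*|^2+L^{-2}\sum_i|\nabla f_i(x^*)|^2$. Then $V_0\le R^2/\gamma^2$.

**Theorem 1.** Let Assumptions 1–3 hold, let the network be fixed, and let $p=2$. Put
$$\alpha=\frac{2\gamma^2}{\gamma^2+2aL}.$$

(a) For all $t\ge1$, $\mathcal E_t\le CLR^2t^{-\alpha}$. The constant depends only on $aL$ and $\gamma$, and is bounded by a polynomial in $1/\gamma$ for fixed $aL$.

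(b) For every such $P$, there are scalar quadratics with $f_i''=L$ and an initial point for which $\mathcal E_t\ge ct^{-\alpha}$ for all $t\ge2$.

(c) If $n=2$, then for every $\delta>0$ there are strongly convex scalar quadratics and an initial point for which $t^{\alpha+\delta}\bar{\mathcal E}_t$ is unbounded.

*Proof.* Let $\rho=2a/(2a+\gamma^2)$, so that $\alpha=2-2\rho$. Let $t\ge2$ and $\varepsilon=1/(t+1)=1-\kappa_t$. We omit the index $t$ on vectors and on $V,\Lambda,\varphi$.

We have $|\Delta w|\le\sqrt2\varphi$. Moreover, $s^-=\varepsilon s+\kappa_t\Delta s$ and $2\Delta s=\Delta s^-+\Delta s^+$. Since $|\Delta s^-|\le2|\Delta d|$ and $|\Delta\tilde s^+|\le2|\Delta e|/\gamma$, it follows that
$$|\tilde d|\le\varepsilon|\tilde s|+C\varphi. \tag{12}$$

*1) Upper bound.* From $a_tg=WY-P\Delta w$ and $|\nabla G(v)-g|\le\eta_t|q|$, both $a_t|g|$ and $a_t|\nabla G(v)|$ are at least $\gamma|Y|-2|\Delta w|$. Using (1), $a_t=a/\varepsilon$, $\eta_t\le2a$ and $|Y|^2\le8V$, we obtain
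$$a_tB_t\ge\varepsilon\frac{\gamma^2}{2a}|Y|^2-C\varepsilon\sqrt V\varphi,\qquad A_tG(v)\ge\frac{\gamma^2}{4a}|Y|^2-C\sqrt V\varphi .$$
Since $1+\gamma^2/(2a)=1/\rho$, the second inequality, Lemma 2 and (12) give
$$|M|^2+\rho^{-1}|Y|^2\le2V+C\sqrt V\varphi+C\varepsilon V. \tag{13}$$

By (4) and (5), $\Delta M=\varepsilon(Y+\Delta\tilde w)$. Therefore
$$\Delta|M|^2\le2\langle M,\Delta M\rangle\le\varepsilon\big(\rho|M|^2+\rho^{-1}|Y|^2\big)+C\varepsilon\sqrt V\varphi .$$
Subtracting (10), and then using (13) and Young's inequality, yields
$$\Delta V\le\varepsilon\rho\big(|M|^2+\rho^{-1}|Y|^2\big)+C\varepsilon\sqrt V\varphi-\tfrac1{15}\varphi^2\le(2\rho\varepsilon+C\varepsilon^2)V .$$

The last constant $C$ is polynomial in $1/\gamma$. Apply (11) up to time $\lceil 8+C\rceil$ and the last inequality afterwards. This gives $V_t\le CR^2t^{2\rho}$, again with a polynomial constant. By (1), (3), $\tilde v=\theta_t\tilde s$ and Lemma 2,
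$$\mathcal E_t\le2G(v)+\tfrac32|\tilde v|^2\le CV_t/t^2,$$
which proves (a).

*2) Growth of $\Lambda_t$.* From now on, constants may depend on the instance. Take $x_0=0$ and
$$f_i(x)=\tfrac12h_ix^2+\lambda_ix,\qquad0<\mu\le h_i\le1,\qquad W\lambda=\gamma\lambda,\quad\lambda\neq0 .$$
Then $x^*=0$. Suppose that either all $h_i=1$, or $n=2$. In both cases $\tilde s_t$ is a multiple of $\lambda$, so $|Ws|\le\gamma|s|$.

Here $B_t=G(u_t)$ and $\Lambda_0=0$. Also
$$u_2=-a_1\big((1-\theta_2)(1-\gamma)+\theta_2\big)\lambda\ne0 .$$
By (10), $\Lambda_t$ is positive and nondecreasing for $t\ge2$.

Let $H=\operatorname{diag}(h_i)$ and $X=A_tG(v)=\eta_tG(s)\ge\frac12\eta_t\mu|s|^2$. Since $Wy=Hv+(\eta_tH-P)q$, we have $\langle Wy,z\rangle\le2X+|s||\Delta w|$. Now use (7), $|Ps^-|\le|d|$ and $|P\tilde s^-|\le|\tilde d|$ in the definition of $\Lambda$ to get
$$\Lambda\le X+\tfrac12\gamma^2|s|^2+|s||\Delta w|+|s||\tilde d|-\tfrac12|\tilde d|^2. \tag{14}$$

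Put $\rho_\mu=2a\mu/(2a\mu+\gamma^2)$. Since $\eta_t=2a+O(\varepsilon)$, (12) and (14) imply
$$\rho_\mu\Lambda\le X+C\varepsilon X+C\sqrt X\varphi .$$
Convexity gives $a_tG(u)\ge\theta_t(X-\eta_t\langle Hs,\Delta w\rangle)$. Hence, by (10),
$$\Delta\Lambda\ge\theta_tX-C\theta_t\sqrt X\varphi+\tfrac1{15}\varphi^2 .$$
Whenever $C_1\varepsilon\le1$, the last two inequalities give
$$\Delta\Lambda-\theta_t\rho_\mu(1-C_1\varepsilon)\Lambda\ge(C_1-C)\theta_t\varepsilon X-2C\theta_t\sqrt X\varphi+\tfrac1{15}\varphi^2 .$$
As $\theta_t\le2\varepsilon$, the right side is nonnegative for a large enough constant $C_1$. Since $\theta_t=2/t+O(t^{-2})$, we conclude that $\Lambda_t\ge ct^{2\rho_\mu}$ for $t\ge2$.

On the other hand, (14) gives $\Lambda\le C|s|(|s|+|\Delta w|)$. Step 1, Lemma 2 and $X\le V$ give $|s|+|\Delta w|\le Ct^\rho$. Therefore
$$|v_t|=\theta_t|s_t|\ge ct^{2\rho_\mu-\rho-1}. \tag{15}$$

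*3) The two examples.* If all $h_i=\mu=1$, then $\rho_\mu=\rho$ and $\mathcal E_t=\frac12|v_t|^2$. Thus (15) proves (b).

For (c), take $h_1=1$ and $h_2=\mu<1$, and suppose that $\bar v_t=O(t^{-r})$. By (2), $\bar w_t=O(t^{1-r})$, so $\bar g_t$ and $\bar u_t$ are $O(t^{-r})$. This bounds both $u_{1,t}+\mu u_{2,t}$ and $u_{1,t}+u_{2,t}$, so $u_t=O(t^{-r})$. The stable recursion $\tilde q_t=(1-\gamma)\tilde q_{t-1}+\Delta\tilde g_t$ then gives $q_t=O(t^{-r})$, and hence $v_t=O(t^{-r})$.

By (15), $r\le1+\rho-2\rho_\mu$, and this bound tends to $\alpha/2$ as $\mu\to1$. Since $\bar{\mathcal E}_t$ is a positive multiple of $|\bar v_t|^2$, (c) follows. $\square$

**Remark 1.** Take $a=1/(6L)$. Exact averaging ($\gamma=1$) gives $\alpha=3/2$. A ring of 50 agents with weight $1/6$ on each link gives $\alpha\approx4\cdot10^{-5}$.

**Remark 2.** Up to any given time, constrained ADDA on a large enough ball coincides with (2). By (c), when $\gamma^2<2aL$, the $O(1/t)$ bound of [1] cannot in general hold with a constant independent of the diameter.

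### C. Convergence for Slower Weights

On a stochastic network the query points fluctuate at scale $1/t$. Charging this as an oracle error in each iteration would give only $O(1/t)$. We instead absorb the fluctuation into a smoothed objective. With independent copies $P_k'$ of $P_1$, define
$$Z=\sum_{k\ge1}(P_1'\cdots P_k'-P^k),\qquad\Gamma(x;\omega)=\mathbb E_Z\,G(x+Z\omega).$$
The $k$th term of $Z\omega$ has mean zero and $L^2$ norm at most $\beta^k|\omega|$. The function $\Gamma(\cdot;\omega)$ is convex and 1-smooth, and
$$\begin{gathered}G(x)\le\Gamma(x;\omega)\le G(x)+C|\omega|^2,\qquad|\nabla_x\Gamma(x;\omega)-\nabla_x\Gamma(x;\omega')|\le C|\omega-\omega'|,\\|\Gamma(x;\omega)-\Gamma(x;\omega')|\le C(|\omega|+|\omega'|)|\omega-\omega'|.\end{gathered}\tag{16}$$
The first line follows from Jensen's inequality and smoothness. The second holds because the derivative in $\omega$ along a direction $\xi$ equals $\mathbb E_Z\langle\nabla G(x+Z\omega)-\nabla G(x),Z\xi\rangle$.

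Put $\omega_t=\theta_t\tilde w_t$, $\Gamma_t=\Gamma(\cdot;\omega_t)$, $\hat g_t=\nabla\Gamma_t(u_t^\circ)$, and
$$V_t=A_t\Gamma_t(v_t^\circ)+S_t+|M_t|^2,\qquad K_t=\max_{0\le k\le t}\mathbb EV_k .$$
On a fixed network $Z=0$, and this is the function $V_t$ used above.

**Lemma 4.** Under Assumptions 1–3, for $1\le k\le t$,
$$\|\tilde v_k\|+\|\tilde v_k^\circ\|+\|\tilde q_k\|\le C\sqrt{K_t}/k,\qquad\|Y_k\|\le C\sqrt{\eta_kK_t}. \tag{17}$$
For all $t$ beyond a threshold depending only on $\beta$,
$$|\mathbb E\langle\hat g_t-g_t,\Delta z_t\rangle|\le C\eta_t^2(\log t)^3K_t. \tag{18}$$
The constants depend only on $aL,p,\beta$. The one in (17) is polynomial in $1/(1-\beta)$.

*Proof.* See Appendix B. $\square$

**Theorem 2.** Let Assumptions 1–3 hold. Suppose that $p<3/2$, or that the network is fixed and $p<2$. Then
$$\mathbb E\,\mathcal E_t\le CLR^2t^{-p}\qquad(t\ge1),$$
where $C$ depends only on $aL,p,\beta$. On a fixed network, $C$ is bounded by a polynomial in $1/\gamma$ for fixed $aL$ and $p$.

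*Proof.* Let $t\ge2$. Apply Lemma 3 to $\Gamma_t$, use $\langle\hat g_t,u_t^\circ\rangle-\Gamma_t(u_t^\circ)\ge-\Gamma_t(0)$, and add (8). The term containing $\Xi_t$ has mean zero, so
$$\mathbb E\Delta V_t\le\mathbb E\Big[A_{t-1}(\Gamma_t-\Gamma_{t-1})(v_{t-1}^\circ)+a_t\Gamma_t(0)+\langle\hat g_t-g_t,\Delta z_t\rangle\Big]+\Delta\|M_t\|^2 .$$

By Lemma 2, $\|\omega_t\|+\|\omega_{t-1}\|\le C\sqrt{K_t}/t$. We have $|\Delta\theta_t|\le C/t^2$ and $1/t\le C\eta_t$, so (17) gives $\|\Delta\omega_t\|\le C\eta_t\sqrt{K_t}/t$. By (16), the first two terms in the bracket contribute at most $C\eta_t^2K_t$. The third is bounded in (18).

By (6), (9) and (17), $\Delta\|M_t\|^2\le C(\sqrt{\eta_t}/t+\eta_t^2)K_t$. Altogether, for large $t$,
$$\mathbb E\Delta V_t\le C\big(t^{p/2-2}+t^{2p-4}(\log t)^3\big)K_t. \tag{19}$$
On a fixed network the bracket and $\Xi_t$ vanish. Then (19) holds for all $t\ge2$ without its second term.

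In either case the coefficients are summable. Choose $t_0$ so that their sum over $t>t_0$ is at most $1/2$. Then $K_t\le K_{t_0}+K_t/2$, so $K_t\le2K_{t_0}$. Moreover $K_{t_0}\le CR^2$, since the first $t_0$ iterates of (2) are bounded by $CR$ on every path. Finally, (1), (3), (16) and (17) give
$$\mathbb E\,\mathcal E_t\le2\,\mathbb EG(v_t^\circ)+\|\tilde v_t^\circ\|^2+\tfrac12\|\tilde v_t\|^2\le CK_tt^{-p}.$$

On a fixed network we may take $\beta=1-\gamma/2$. Then $t_0$ is polynomial in $1/\gamma$, and (11) gives $K_{t_0}\le(et_0)^{16}V_0$. $\square$

**Remark 3.** The order $t^{-p}$ cannot be improved uniformly over instances, for any $p\in[1,2]$. For large $t$, take all $f_i(x)=x^2/(4A_t)$ and $x_0>0$. By induction the points $u_{i,k},v_{i,k},w_{i,k}$ stay in $[x_0/2,x_0]$ for $k\le t$. Hence $\mathcal E_t\ge R^2/(16A_t)$.

### D. Divergence over Stochastic Networks

In this subsection constants may depend on the instance, and $P\succeq0$ is not needed.

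**Assumption 4.** The network is fluctuating, each $f_i$ is $\mu$-strongly convex with $\mu>0$, the gradients $\nabla f_i(x_0)$ are not all equal, and $0<a<1/(2L)$.

Let $b_t=a_t^2\|\tilde q_t\|^2$ and $Q_t=\sum_{k=1}^tb_k$. Assumption 4 gives $Q_t\ge b_1>0$.

**Lemma 5.** Under Assumptions 1, 2 and 4,
$$b_{t-1}\le C(b_t+b_{t+1})\qquad(t\ge2), \tag{20}$$
$$\eta_t^2\|\tilde w_t\|^2\le C(b_t+b_{t-1}+b_{t-2})\qquad(t\ge3), \tag{21}$$
$$\Phi_t:=\sum_{k=1}^t\eta_k^2\|M_k\|^2\le CQ_{t+1}\qquad(t\ge1). \tag{22}$$

*Proof.* See Appendix C. $\square$

**Theorem 3.** Let Assumptions 1, 2 and 4 hold, and let $3/2<p\le2$. There is $c>0$ such that, for all large $t$,
$$\max_{t-2\le k\le t}\mathbb E\,\mathcal E_k\ge\exp(ct^{2p-3}).$$

*Proof.* Since $Y_t=M_t-\tilde w_t$, we have $\langle M_t,Y_t\rangle\ge-\frac14|\tilde w_t|^2$. The eigenvalues of $W$ are at most 2, so (6) gives
$$\|M_{t+1}\|^2\ge\|M_t\|^2+\frac\nu4b_t-\frac1{2t}\|\tilde w_t\|^2 .$$
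Because $p>3/2$, we have $t\eta_t^2\to\infty$. By (21), the subtracted term is $o(1)(b_t+b_{t-1}+b_{t-2})$.

Sum this inequality from a large fixed time $T$ to $t\ge T+1$. By (20), $b_{T-1}+b_{T-2}\le C(b_T+b_{T+1})$ with $C$ independent of $T$. For $T$ large enough we therefore obtain
$$\|M_{t+1}\|^2\ge\frac\nu8\sum_{k=T}^tb_k\ge cQ_t>0 ,$$
where the second inequality follows by iterating (20) back to time 1.

Together with (22), this gives $\|M_{t+2}\|^2\ge c\Phi_t$ for large $t$, and hence
$$\Phi_{t+2}\ge(1+c\eta_{t+2}^2)\Phi_t .$$
Since $\eta_t^2=\Theta(t^{2p-4})$, it follows that $\|M_t\|^2\ge\exp(ct^{2p-3})$ for large $t$.

Finally, (2) expresses $w_t$ and $w_{t-1}$, and then $q_t$ and $u_t$, through $v_t,v_{t-1},v_{t-2}$. With $|g_t|\le|u_t|$, this yields
$$|M_t|\le Ct\,(|v_t|+|v_{t-1}|+|v_{t-2}|).$$
The claim follows from $\mathcal E_k\ge\frac\mu2|v_k|^2$. $\square$

Averaging the outputs does not in general remove the divergence.

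**Corollary 1.** In Theorem 3, suppose that the network follows the Bernoulli model, and that the $f_i$ are scalar quadratics whose curvatures $h_i$ differ across every link. Then, for all large $t$,
$$\max_{t-2\le k\le t+1}\mathbb E\,\bar{\mathcal E}_k\ge\exp(ct^{2p-3}).$$

*Proof.* We have $\bar v_{k+1}=\bar u_{k+1}-\eta_{k+1}\bar g_{k+1}$, and $\bar u_{k+1}$ is $\mathcal F_k$-measurable. Given $\mathcal F_k$, with $k\ge1$, the variance of $\sum_ig_{i,k+1}$ is
$$(1-\theta_{k+1})^2\sum_{i<j}\pi_{ij}(1-\pi_{ij})p_{ij}^2(h_i-h_j)^2(v_{i,k}-v_{j,k})^2\ge c|\tilde v_k|^2 .$$
Thus $\|\bar v_{k+1}\|\ge c\eta_{k+1}\|\tilde v_k\|$. Now apply (3), $\bar{\mathcal E}_k\ge\frac\mu2|\bar v_k|^2$ and Theorem 3. $\square$

## V. AN EXAMPLE WITH ALMOST SURE DIVERGENCE

An expectation can diverge because of rare events alone. In the following example almost every run diverges, although the network is nearly complete at all times.

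Let $n$ be even, and give each link of the complete graph the weight $1/n$. In each round an independent, uniformly random perfect matching fails, so that each agent loses one link. If $\Pi_t$ is the permutation matrix of the matching, then
$$P_t=\tfrac1n(\mathbf 1\mathbf 1^T+I-\Pi_t)\succeq0 .$$

**Proposition 1.** There is an absolute constant $n_0$ with the following property. On this network with $n\ge n_0$, let $p=2$ and $f_i(x)=\frac h2x^2+\lambda_ix$, where $0<ah\le1/100$ and the $\lambda_i$ are not all equal. Then $\liminf_t t^{-1}\log\mathcal E_t>0$ almost surely.

In particular, the single choice $h=L/50$ diverges for every $a\in(0,1/(2L))$.

*Proof.* Let $n\ge32$. On vectors with zero mean, $P_t$ has norm at most $2/n$, and
$$P=\tfrac1{n-1}I,\qquad\Xi_t=-\tfrac1n\big(\Pi_t+\tfrac1{n-1}I\big).$$
In particular, the network is fluctuating.

*1) Pathwise bounds.* We claim that for all $t\ge1$,
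$$a_t|\tilde q_t|\le|\tilde w_t|,\qquad|\tilde u_t|\le2\theta_t|\tilde w_t|,\qquad|\tilde v_t-\theta_t\tilde w_t|\le\tfrac13\theta_t|\tilde w_t|. \tag{23}$$
This holds at $t=1$, where $\tilde w_1\neq0$. Suppose it holds at $t-1$. Since $\theta_{t-1}\le2\theta_t$, we get $|P_t\tilde v_{t-1}|\le\frac14\theta_t|\tilde w_{t-1}|$ and $|\tilde u_t|\le\frac54\theta_t|\tilde w_{t-1}|$. Since $a_t\le2a_{t-1}$,
$$|\Delta\tilde w_t|=a_t|\tilde q_t|\le\Big(\tfrac4n+\tfrac{21}4h\eta_t\Big)|\tilde w_{t-1}|\le\tfrac14|\tilde w_{t-1}| .$$
Thus $|\tilde w_t|\ge\frac34|\tilde w_{t-1}|$, and (23) follows at $t$.

As $Y_t=a_t(h\tilde u_t-P\tilde q_t)/\gamma$, (23) also gives $|Y_t|\le\frac12|\tilde w_t|$. Hence $|M_t|$, $|M_{t+1}|$, $|\tilde w_t|$ and $t|\tilde v_t|$ are positive and comparable up to absolute constants.

*2) Logarithmic drift.* For fixed $x,y$, the quantity $\langle\Pi_tx,y\rangle$ is the sum of $x_iy_j+x_jy_i$ over matched pairs. The indicator of a pair has variance at most $1/(n-1)$. Two distinct indicators have covariance $-(n-1)^{-2}$ if the pairs meet, and $2(n-1)^{-2}(n-3)^{-1}$ otherwise. The absolute row sums of the covariance matrix are thus at most $4/(n-1)$, and
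$$\operatorname{Var}\langle\Pi_tx,y\rangle\le8|x|^2|y|^2/(n-1).$$

Define
$$D=-\frac{a_{t+1}}\gamma\Xi_{t+1}\tilde q_t,\qquad\zeta_t=\frac{a_{t+1}|\tilde q_t|}{\gamma n|M_t|},\qquad X=\frac{|M_t+D|^2}{|M_t|^2}-1 .$$
Then $\mathbb E_tD=0$, and $|D|/|M_t|$ lies between $\frac{30}{31}\zeta_t$ and $\frac{32}{31}\zeta_t$. With absolute constants, we obtain
$$\zeta_t+|X|\le C/n,\qquad\mathbb E_tX\ge\zeta_t^2/2,\qquad\mathbb E_tX^2\le C\zeta_t^2/n .$$
Since $\log(1+X)\ge X-X^2$ for $|X|\le\frac12$, we have $\mathbb E_t\log(1+X)\ge\zeta_t^2/4$ for $n\ge n_0$. By (5), $M_{t+1}=M_t+D+Y_t/(t+1)$. Hence, for large $t$,
$$\mathbb E_t\log\big(|M_{t+1}|^2/|M_t|^2\big)\ge\zeta_t^2/4-C/t .$$

*3) Conclusion.* We have $h|\Delta\tilde u_{t+1}|\le|\tilde q_{t+1}|+|\tilde q_t|$ and $\mathbb E_t|\Delta\tilde u_{t+1}|^2\ge(1-\theta_{t+1})^2\nu|\tilde v_t|^2$. With Step 1, these give $\zeta_t^2+\mathbb E_t\zeta_{t+1}^2\ge c$ for a deterministic $c>0$.

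The two-step increments of $\log|M_t|$ are therefore bounded, and their conditional means are eventually at least a positive constant. The strong law for martingales with bounded increments gives $\liminf t^{-1}\log|M_t|>0$ almost surely. Finally, $\mathcal E_t\ge\frac h2|\tilde v_t|^2\ge c|M_t|^2/t^2$. $\square$

## VI. CONCLUSION

Under Assumptions 1–3, unconstrained Euclidean ADDA has worst-case exponent $2\gamma^2/(\gamma^2+2aL)$ on a fixed network. Within the family of weights $a(t+1)^{p-1}$, $1\le p\le2$, the supremum of the attainable exponents is $2$ on fixed networks and $3/2$ on fluctuating ones. Both suprema are approached without knowledge of the network. The lower bounds concern this family of algorithms, and not all decentralized methods. The case $p=3/2$ on stochastic networks, nonsymmetric mixing and non-Euclidean prox-functions are not settled here.

## APPENDIX A: PROOF OF LEMMA 2

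We omit the index $t$ on increments. By (7),
$$\Delta z-Wz_t=a_t(w_t-2e_t)=a_t(2d_t-w_t).$$
Together with (4) and $a_tq_t=-\Delta w$, this gives
$$\langle g_t,\Delta z\rangle-\Delta\langle Wy,z\rangle=\langle\Delta w,w_t-2d_t\rangle+\langle\Xi_tq_{t-1},z_{t-1}\rangle .$$
Since $\Delta w=\Delta d+\Delta e$,
$$\langle\Delta w,w_t-2d_t\rangle=\Delta\big(\tfrac12|w|^2-|d|^2\big)+\tfrac12|\Delta w|^2-|\Delta d|^2-\langle\Delta e,\Delta d\rangle-\langle\Delta e,d_t+d_{t-1}\rangle .$$

To treat the last term, note that $\tilde s_t^+-\tilde s_t^-=\kappa_t(\tilde s_{t-1}^++\tilde s_{t-1}^-)$ for all $t\ge1$. Equivalently,
$$\tilde s_t^-+\tilde s_{t-1}^-=\Delta\tilde s^++\iota_t\big(\tilde s_t^++\tilde s_{t-1}^+-\Delta\tilde s^-\big).$$
Taking the inner product with $\frac12NW\Delta s^+$ gives
$$\langle\Delta e,d_t+d_{t-1}\rangle=\tfrac12\langle\Delta s^+,NW\Delta s^+\rangle+\tfrac{\iota_t}2\Delta\langle s^+,NWs^+\rangle-\iota_t\langle\Delta e,\Delta d\rangle .$$
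The first term on the right is at least $|\Delta e|^2$, because $N-W/2=P\succeq0$ commutes with $W$. The second is at least the increment of $\frac{\iota_t}2\langle s_t^+,NWs_t^+\rangle$, because $\iota_t$ is nonincreasing and $s_0^+=0$. Hence
$$\begin{aligned}\Delta S+\langle g_t,\Delta z\rangle-\langle\Xi_tq_{t-1},z_{t-1}\rangle&\le\tfrac12|\Delta w|^2-|\Delta d|^2-|\Delta e|^2-(1-\iota_t)\langle\Delta e,\Delta d\rangle\\&=-\tfrac{1-\iota_t}4|\Delta w|^2-\tfrac{1+\iota_t}4|\Delta d-\Delta e|^2 .\end{aligned}$$
We have $\iota_1\le\frac13$. For $t\ge2$, we have $\iota_t\le\frac15$ and $|\Delta w|^2+|\Delta d-\Delta e|^2=2\varphi_t^2$. This proves (8).

By (7), $\langle Wy_t,z_t\rangle=\langle Y_t,\tilde w_t-P\tilde s_t^-\rangle$ and $\bar d_t=\bar w_t$. Dropping the nonnegative last term of $S_t$ gives
$$S_t+|M_t|^2\ge\tfrac12\big(|\bar w_t|^2+|M_t|^2+|Y_t|^2\big)+\langle Y_t,P\tilde s_t^-\rangle+|\tilde d_t|^2 .$$
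Since $|P\tilde s_t^-|\le|N\tilde s_t^-|=|\tilde d_t|$, (9) follows. The final assertion follows from $\tilde w_t=M_t-Y_t$, $|s_t^-|\le2|d_t|$ and (7). $\square$

## APPENDIX B: PROOF OF LEMMA 4

Write $K=K_t$. By Lemma 2, $\|w_k\|+\|s_k^-\|\le C\sqrt K$ for $0\le k\le t$.

*1) Proof of (17).* From (2), $\|\tilde v_k\|\le\beta\|\tilde v_{k-1}\|+C\sqrt K/k$, so $\|\tilde v_k\|\le C\sqrt K/k$. The same bound follows for $\tilde v_k^\circ$ and $\tilde u_k$.

The vector $\bar v_k$ is a convex combination of $\bar w_1,\dots,\bar w_k$, and for $k\ge2$,
$$\Delta\bar u_k=\theta_k(\bar w_{k-1}-\bar v_{k-1})+\theta_{k-1}\Delta\bar w_{k-1}.$$
Hence $\|\Delta g_k\|\le\|\Delta u_k\|\le C\sqrt K/k$. Now $\|\tilde q_k\|\le\beta\|\tilde q_{k-1}\|+\|\Delta g_k\|$ and $q_1=-\Delta w_1/a_1$. With $\bar q_k=\bar g_k$, these give
$$\|\tilde q_k\|+\|\Delta q_k\|\le C\sqrt K/k. \tag{24}$$

Next, $u_k-v_k^\circ=-\theta_k\Delta w_k+\tilde v_k-\tilde v_k^\circ$ has $L^2$ norm at most $C\sqrt K/k$. By (1) and (16), $a_k\|\nabla G(v_k^\circ)\|\le\sqrt{2\eta_kK}$. Therefore
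$$\|Y_k\|\le\gamma^{-1}a_k(\|g_k\|+\|\tilde q_k\|)\le C\sqrt{\eta_kK}.$$
Each step loses only a polynomial factor in $1/(1-\beta)$.

*2) Proof of (18).* We condition on the past at a logarithmic lag, as is customary for ergodic noise [17]. Let $l=\lceil\log t/\log(1/\beta)\rceil$ and $\tau=t-l$, with $t$ large enough that $\tau\ge t/2$. Put $\epsilon=l^3\eta_t\sqrt K$, and recall that $\beta^l\le1/t\le C\eta_t$.

Let $\tau\le k\le t$. By (24), $w_k$ is within $Cl^2\eta_t\sqrt K$ in $L^2$ of the $\mathcal F_\tau$-measurable vector $w_\tau-(A_k-A_\tau)q_\tau$. The recursion for $z_k$ has deterministic coefficients, so $\|z_k-\mathbb E_\tau z_k\|\le Ca_t\epsilon$. Consequently,
$$\|s_t^--\mathbb E_\tau s_t^-\|\le C\epsilon,\qquad\|u_t^\circ-\mathbb E_\tau u_t^\circ\|\le C\epsilon/t. \tag{25}$$

Unrolling (2) gives
$$u_t-u_t^\circ=v_t-v_t^\circ=\sum_{k=1}^{t-1}(P_t\cdots P_{k+1}-P^{t-k})\frac{a_k\tilde w_k}{A_t}.$$
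The $k$th matrix contracts the $L^2$ norm of an $\mathcal F_k$-measurable vector by $\beta^{t-k}$. The terms with $k<\tau$ therefore contribute at most $C\epsilon/t$.

For $\tau\le k\le t$, we have $|a_k/A_t-\theta_\tau|\le Cl/t^2$ and $\|\tilde w_k-\tilde w_\tau\|\le Cl\eta_t\sqrt K$. Thus $\|a_k\tilde w_k/A_t-\omega_\tau\|\le C\epsilon/t$, and
$$\|\omega_t-\omega_\tau\|+\|u_t-\mathbb E_\tau u_t^\circ-Z_t\omega_\tau\|\le C\epsilon/t,\qquad Z_t=\sum_{k=1}^l(P_t\cdots P_{t-k+1}-P^k).$$

The matrix $Z_t$ is independent of $\mathcal F_\tau$ and is distributed as the sum of the first $l$ terms of $Z$. The remaining terms change $Z\omega$ by at most $C\beta^l|\omega|$ in $L^2$. By smoothness, (16) and (25), both $\mathbb E_\tau g_t$ and $\hat g_t$ are thus within $C\epsilon/t$ in $L^2$ of $\nabla_x\Gamma(\mathbb E_\tau u_t^\circ;\omega_\tau)$.

For $\delta_t=\hat g_t-g_t$, this shows $\|\mathbb E_\tau\delta_t\|\le C\epsilon/t$. Also $\|\delta_t\|\le\|u_t-u_t^\circ\|+C\|\omega_t\|\le C\sqrt K/t$. Since $\Delta z_t=a_ts_t^-$,
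$$|\mathbb E\langle\delta_t,\Delta z_t\rangle|\le a_t\big(\|\mathbb E_\tau\delta_t\|\|s_t^-\|+\|\delta_t\|\|s_t^--\mathbb E_\tau s_t^-\|\big)\le Cl^3\eta_t^2K .\qquad\square$$

## APPENDIX C: PROOF OF LEMMA 5

*1) Proof of (20) and (21).* Fix $t\ge2$ and write $\sigma(X)=\|X-\mathbb E_{t-1}X\|$. We have $u_t-\mathbb E_{t-1}u_t=(1-\theta_t)\Xi_t\tilde v_{t-1}$ and $1-\theta_t\ge\frac13$. Hence
$$\tfrac13\sqrt\nu\,\|\tilde v_{t-1}\|\le\sigma(u_t)\le\|\tilde u_t\| .$$

Resample $P_t$ independently to obtain $u_t'$ and $g_t'$. Since $\bar u_t=\bar u_t'$, strong convexity gives $\mu|u_t-u_t'|^2\le\langle\tilde g_t-\tilde g_t',u_t-u_t'\rangle$. Together with smoothness, this yields
$$\mu\,\sigma(u_t)\le\sigma(\tilde g_t)\le\sigma(u_t).$$
The recursion $\tilde q_t=P_t\tilde q_{t-1}+\tilde g_t-\tilde g_{t-1}$ gives
$$\sigma(\tilde g_t)\le\|\tilde q_t\|+\|\tilde q_{t-1}\|,\qquad\sqrt\nu\,\|\tilde q_{t-1}\|\le\|\tilde q_t\|+\sigma(\tilde g_t). \tag{26}$$

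The first inequality in (26), together with $\tilde u_k=\tilde v_k+\eta_k\tilde q_k$, shows that
$$a_k^2\big(\|\tilde v_k\|^2+\|\tilde u_k\|^2\big)\le C(b_k+b_{k+1})\qquad(k\ge1). \tag{27}$$
The second inequality in (26), $\sigma(\tilde g_t)\le\|\tilde u_t\|$ and (27) give (20). For (21), apply (27) in the identity
$$\tilde w_t=\theta_{t-1}^{-1}\big(\tilde v_{t-1}-(1-\theta_{t-1})P_{t-1}\tilde v_{t-2}\big)-a_t\tilde q_t .$$

*2) Proof of (22).* Strong convexity and smoothness give $\mu|\bar u_k|\le|\bar g_k|+|\tilde u_k|$. Since $|g_k|\le|u_k|$, the definition of $M_k$ yields
$$\|M_k\|^2\le C\big(\|\tilde w_k\|^2+b_k+a_k^2\|\tilde u_k\|^2+a_k^2\|\bar g_k\|^2\big).$$
Multiply by $\eta_k^2$ and sum. By (21) and (27), the first three terms contribute at most $CQ_{t+1}$. Here additive constants are absorbed because $Q_{t+1}\ge b_1>0$.

For the last term, we view the mean iterates as an inexact accelerated method, as in [4], [5]. Let $U_k=A_kG(\bar v_k)+\frac12|\bar w_k|^2\ge0$. Expand $G(\bar v_k)$ and $G(\bar v_{k-1})$ around $u_k$ as in Lemma 3, and use $\langle g_k,u_k\rangle\ge G(u_k)$ together with
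$$\Delta(A_k\bar v_k)=a_k\bar w_k,\qquad\Delta\bar w_k=-a_k\bar g_k,\qquad|\bar v_k-u_k|^2=\eta_k^2|\bar g_k|^2+|\tilde u_k|^2 .$$
This gives
$$\Delta U_k\le-\tfrac12(1-2a)\,a_k^2|\bar g_k|^2+\tfrac12A_k|\tilde u_k|^2 .$$
Multiply by the nonincreasing weights $k^{p-2}=\Theta(\eta_k)$, sum, and take expectations. Since $2a<1$ and $\eta_kA_k=a_k^2$, (27) gives
$$\sum_{k=1}^t\eta_ka_k^2\|\bar g_k\|^2\le C\Big(U_0+\sum_{k=1}^ta_k^2\|\tilde u_k\|^2\Big)\le CQ_{t+1}.$$
As $\eta_k^2\le\eta_k$, (22) follows. $\square$
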